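# The Mean-Field Cost of Quantile Selection in Consensus-Based Bi-Level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many particles consensus-based bi-level optimization needs before it follows its mean-field limit. For the soft-quantile method SCB²O, Chao et al. proved a mean-square error of $C/N$ on a cutoff event. Their constant is triply exponential in the inverse smoothing $1/\tau$ when the Gibbs parameter $\alpha$ is proportional to $1/\tau$. For the sigmoid selector, we show that one exponential is unavoidable and that, for regular data, one suffices.

For every dimension $d\ge2$, every quantile level, and all drift and noise parameters with $2\lambda>d\sigma^2$, we construct a single smooth problem with the following property. Let $\alpha$ be large, let $\alpha\tau$ be small, and put $\Lambda=\min\{1/\tau,e^{c\alpha}\}$. Then two suitably centered Gaussians, with means at most $e^{-c\Lambda}$ apart, lead the mean-field dynamics close to the solution and close to an infeasible point, respectively. The constant $C$ is at least $e^{c\Lambda}$. For the hard quantile, following both trajectories takes a number of particles that is doubly exponential in $\alpha$. Conversely, for Gaussian initial laws and smooth objectives that equal their maxima outside a ball, we prove the error bound $e^{O(\alpha+1/\tau)}/N$ without any cutoff.

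## 1 Introduction

Bi-level optimization uses one objective to choose among the minimizers of another. We consider

$$\theta^\star\in\arg\min_{\theta\in\Theta}G(\theta),\qquad \Theta:=\arg\min_{\theta\in\mathbb R^d}L(\theta),$$

where $L$ and $G$ may be nonconvex. The derivative-free method CB²O [2] keeps the fraction $\beta$ of its particles with the lowest values of $L$. It weights them by $e^{-\alpha G}$ and moves the swarm toward their weighted mean. A quantitative mean-field limit for this method was left open in [2, Remark 1.1].

Chao, Sun, Riedl, Khadiv and Etesami [1] smoothed the selection on a scale $\tau$. For the resulting method, SCB²O, they proved mean-field convergence. They transferred it to $N$ particles through a coupling error $C_{\rm MFA}/N$ [1, Proposition 3.2]. Their convergence proof takes $\alpha$ asymptotically proportional to $1/\tau$ and lets $\beta$ tend to a positive constant. Under this scaling, the formula for $C_{\rm MFA}$ in [1, Appendix D] is at least $\exp\exp\exp(c/\tau)$. We ask how much of this growth belongs to the method itself. Our contributions are the following.

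- **A lower bound on a fixed smooth problem.** For $d\ge2$, $2\lambda>d\sigma^2$ and a Gaussian initial law with a tuned mean, the quantile creates an instability of rate at least a constant times $\Lambda=\min\{1/\tau,e^{c\alpha}\}$, once $\alpha$ is large and $\alpha\tau$ is small. Every valid constant is at least $e^{c\Lambda}$, even along a trajectory that approaches $\theta^\star$ (Theorem 3.1).

- **A matching upper bound.** For smooth objectives that are maximal outside a ball and Gaussian initial laws, the constant is at most $e^{C(\alpha+1/\tau)}$ (Theorem 3.2). On our example it is therefore $e^{\Theta(1/\tau)}$ whenever $c^{-1}\log(1/\tau)\le\alpha\le c/\tau$.

For $\tau>0$, both results use the sigmoid selector.

### 1.1 Related Work

**Mean-field limits of consensus-based optimization (CBO).** CBO was introduced in [3]. An error of order $1/N$ was proved on a cutoff event in [4], without the cutoff in [5], and uniformly in time for small noise in [6]. Recent variants are treated in [7]. For a kinetic variant, [8, Appendix C] shows that the rate in $N$ is sharp. These works concern single-level problems. The closest result to ours is [1, Proposition 3.2], and we know of no published lower bound on its constant.

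**Quantile interactions and tools.** Well-posedness of other McKean–Vlasov equations with quantile-dependent coefficients is studied in [9]. Our instability is analogous to a repelling sliding motion of a discontinuous differential equation [10]. We locate it by a shooting argument in the manner of Ważewski [11], and we pass to particles by Le Cam's two-point method [12, Chapter 2]. The upper bound combines the usual synchronous coupling with fluctuation estimates in a negative Sobolev norm, an idea used in [13].

## 2 Problem Setting

We write $\langle f,\rho\rangle=\int f\,d\rho$ and identify densities with their measures. The first coordinate vector is $e_1$, and $x=(x_1,x')$. Balls are denoted by $B_r(x)$, with $B_r=B_r(0)$.

### 2.1 Soft and Hard Consensus

Fix $\beta\in(0,1)$, $\alpha\ge1$ and $\tau\in[0,1]$. Let $\psi(z)=(1+e^{-z})^{-1}$ and $w=e^{-\alpha G}$. For $\tau>0$, the quantile $q$, the selection weight $\eta=\eta_\rho$ and the consensus point of a probability measure $\rho$ are defined by

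$$\eta=\psi\Big(\frac{q-L}{\tau}\Big),\qquad\langle\eta,\rho\rangle=\beta,\qquad m(\rho)=\frac{\langle xw\eta,\rho\rangle}{\langle w\eta,\rho\rangle}.$$

For $\tau=0$ we use the hard quantile with ties shared. Thus $\eta$ is $1$ on $\{L<q\}$, $0$ on $\{L>q\}$, and a constant in $[0,1]$ on $\{L=q\}$, again with $\langle\eta,\rho\rangle=\beta$.

### 2.2 Particle System and Mean-Field Approximation

Given $\lambda,\sigma>0$, the particles and their mean-field copies solve

$$dX^i_t=-\lambda\big(X^i_t-m(\rho^N_t)\big)dt+\sigma\big|X^i_t-m(\rho^N_t)\big|\,dW^i_t,\qquad \rho_t^N=\frac1N\sum_{i=1}^N\delta_{X^i_t},$$

$$d\bar X^i_t=-\lambda\big(\bar X^i_t-m(\rho_t)\big)dt+\sigma\big|\bar X^i_t-m(\rho_t)\big|\,dW^i_t,\qquad\rho_t=\operatorname{Law}(\bar X^i_t).$$

The initial positions $X^i_0=\bar X^i_0$ are i.i.d. with law $\rho_0$. For $\tau>0$ and a horizon $T$, the error and its best constant are

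$$\mathcal E_N=\sup_{t\le T}\mathbb E|X^1_t-\bar X^1_t|^2,\qquad C_*(\rho_0)=\sup_{N\ge1}N\mathcal E_N .$$

**Assumption 2.1.** The objectives $L,G$ are Lipschitz, and for some $R$ both equal their maximum values outside $B_R$. The initial law is $\mathcal N(\mu,\sigma_0^2I_d)$ with $\sigma_0>0$ and $|\mu|\le1$.

**Remark 1.** Clipping coercive, locally Lipschitz objectives from above, as proposed in [1], gives functions of this kind. For $\tau>0$ the particle system then has locally Lipschitz coefficients of linear growth, so it is well posed. The mean-field equation is well posed for all $\tau\in[0,1]$ by Proposition A.3.

## 3 Main Theoretical Results

**Theorem 3.1 (Instability of the quantile).** Let $d\ge2$, $\beta\in(0,1)$ and $2\lambda>d\sigma^2$. There are constants $c>0$, $\sigma_0\ge1$ and objectives $L,G\in C^\infty$ with the following properties. The objectives satisfy Assumption 2.1 and conditions I–III of [1, Assumption 2.3]. The bi-level solution is $\theta^\star=-2e_1$, and $\theta^\dagger:=2e_1\notin\Theta$.

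For every $\varepsilon>0$ there are $T$ and $\alpha_0$ such that the following holds. Let

$$\alpha\ge\alpha_0,\qquad0\le\tau\le c/\alpha,\qquad\Lambda:=\min\{1/\tau,\ e^{c\alpha}\}.$$

Then there are $s_\pm\in[-1,1]$ with $|s_+-s_-|\le e^{-c\Lambda}$ such that the initial laws $\rho_0^\pm=\mathcal N(s_\pm e_1,\sigma_0^2I_d)$ satisfy:

1. The mean-field solutions obey
$$W_2^2(\rho^-_T,\delta_{\theta^\star})\le\varepsilon,\qquad W_2^2(\rho^+_T,\delta_{\theta^\dagger})\le\varepsilon.$$

2. Let $N\le e^{c\Lambda}$, and let $\hat\theta$ be any function of the $N$ initial positions and of independent randomness. Then
$$\mathbb P^-\big(|\hat\theta-\theta^\star|\ge2\big)+\mathbb P^+\big(|\hat\theta-\theta^\dagger|\ge2\big)\ge1-e^{-c\Lambda/2}.$$

3. If $\tau>0$, then $C_*(\rho_0^-)\ge e^{c\Lambda}$.

The proof is given in Appendix B. The objectives, the variance and the horizon are independent of $\alpha$ and $\tau$. Only the initial means are tuned.

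Part 2 says that the mean-field prediction fails with probability at least $1/2-o(1)$ for one of the two laws. It covers the Euler–Maruyama scheme with any step size. At $\tau=0$ it applies to all $N\le\exp(ce^{c\alpha})$. Part 3 remains true if the error is conditioned on events of probability at least $7/8$, so it also bounds the cutoff constant of [1].

**Theorem 3.2 (Mean-field approximation with a single exponential).** Let $d\ge1$, $k=\lfloor d/2\rfloor+2$, and suppose that Assumption 2.1 holds. There is $C=C(d,\beta,\lambda,\sigma,\sigma_0,T,L,G)$ such that, for all $\alpha\ge1$, $\tau\in(0,1]$ and $N\ge1$,

$$\mathcal E_N\le\tau^{-C}\exp\Big(C\alpha+C\min\big\{1/\tau,\ e^{\alpha(G_{\max}-G_{\min})}\big\}\Big)\cdot\begin{cases}N^{-1}&\text{if }L,G\in C^k,\\ N^{-1/k}&\text{in general.}\end{cases}$$

The proof is given in Appendix C. Combining the two theorems identifies the order of the constant.

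**Corollary 3.3.** Fix $\varepsilon$ in Theorem 3.1. For all sufficiently small $\tau>0$ and all $\alpha\in[c^{-1}\log(1/\tau),\,c/\tau]$,

$$e^{c/\tau}\le C_*(\rho_0^-)\le e^{C/\tau}.$$

**Remark 2 (The quantile is responsible).** With $L$ constant and $\tau=1$, the method is ordinary CBO, and Theorem 3.2 gives $C_*\le e^{C\alpha}$ for smooth $G$. Take the function $G$ and the initial law $\rho_0^-$ of Theorem 3.1, with $\alpha=c^{-1}\log(1/\tau)$. The constant is then polynomial in $1/\tau$ without lower-level selection, and exponential in $1/\tau$ with it.

## 4 The Example

Since $d\ge2$, there is $\kappa\in(-1,1)$ such that the open cone

$$\mathcal C=\{x:x_1<\kappa|x|\}$$

has standard Gaussian measure $\beta$. Choose $r\in(0,1/2)$ such that $B_{3r}(\theta^\star)\subset\mathcal C$ and $B_{3r}(\theta^\dagger)\cap\mathcal C=\emptyset$. Put $a=r^2/2$, $I_-=B_r(\theta^\star)$ and $I_+=B_r(\theta^\dagger)$.

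Let $\omega$ be smooth and nondecreasing, with $\omega(t)=t$ on $[0,r^2]$ and $\omega=1$ on $[4r^2,\infty)$. Set $\omega_\pm(x)=\omega(|x\mp2e_1|^2)$. Let $Q\subset\mathcal C$ be a large compact set, to be fixed in Appendix B.3.

Take $\varphi\in C_c^\infty(\mathcal C;[0,1])$, even in $x'$ and equal to $1$ on $Q\cup B_{2r}(\theta^\star)$. By Sard's theorem it has a regular value $p\in(0,1)$. Define

$$L=\omega_-+\omega_+-1-\varphi/p,\qquad G=\omega_-+(1+a)(\omega_+-1).$$

Both functions are smooth, even in $x'$, at most $1$, and equal to $1$ outside a ball. Moreover:

- **(P1)** $Q\subset\{L<0\}\subset\mathcal C$, and $\nabla L\ne0$ on $\{L=0\}\setminus\{\theta^\dagger\}$.
- **(P2)** On $I_-$ we have $L-L_{\min}=G=|x-\theta^\star|^2$. Elsewhere $L-L_{\min}\ge r^2$.
- **(P3)** On $I_+$ we have $L=|x-\theta^\dagger|^2$ and $G=(1+a)|x-\theta^\dagger|^2-a$. Outside $I_-\cup I_+$ we have $G\ge a$.

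By (P2), $\Theta=\{\theta^\star\}$, and the growth conditions of [1] hold with $\nu_L=\nu_G=1/2$.

The idea of the proof is as follows. If the cone carries more than mass $\beta$, the quantile excludes $\theta^\dagger$. The consensus is then near $\theta^\star$, which draws more mass into the cone. If the cone carries less, $\theta^\dagger$ is admitted and wins the Gibbs weighting, which drains the cone. The switch occurs within a mass window of order at most $1/\Lambda$. Trajectories inside that window therefore separate at a rate of order at least $\Lambda$.

## 5 Conclusion

For smooth objectives satisfying Assumption 2.1, two of the three exponentials in the constant of [1] can be removed, together with the cutoff event. The last exponential is attained on a fixed smooth problem in every dimension $d\ge2$. When $\alpha$ is a small multiple of $1/\tau$, a particle count polynomial in $1/\tau$ therefore cannot follow from a mean-field estimate that is uniform over Gaussian initial laws with bounded mean.

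## References

[1] Y. Chao, X. Sun, K. Riedl, M. Khadiv, J. Etesami. Convergence of consensus-based particle methods for nonconvex bi-level optimization. arXiv:2605.19667, 2026.

[2] N. García Trillos, S. Li, K. Riedl, Y. Zhu. CB²O: Consensus-based bi-level optimization. arXiv:2411.13394, 2024.

[3] R. Pinnau, C. Totzeck, O. Tse, S. Martin. A consensus-based model for global optimization and its mean-field limit. *Math. Models Methods Appl. Sci.* 27, 2017.

[4] M. Fornasier, T. Klock, K. Riedl. Consensus-based optimization methods converge globally. *SIAM J. Optim.* 34, 2024.

[5] N. Gerber, F. Hoffmann, U. Vaes. Mean-field limits for consensus-based optimization and sampling. arXiv:2312.07373, 2023.

[6] N. Gerber, F. Hoffmann, D. Kim, U. Vaes. Uniform-in-time propagation of chaos for consensus-based optimization. arXiv:2505.08669, 2025.

[7] K. Haug. Quantitative mean-field limits for recent variants of consensus-based optimization. arXiv:2610.02901, 2026.

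[8] S.-Y. Ha, F. Hoffmann, D. Kim. Uniform-in-time propagation of chaos for kinetic consensus-based optimization. arXiv:2605.20697, 2026.

[9] Y. Hu, M. Kouritzin, J. Zheng. Nonlinear McKean–Vlasov diffusions under the weak Hörmander condition with quantile-dependent coefficients. arXiv:2101.04080, 2021.

[10] A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer, 1988.

[11] T. Ważewski. Sur un principe topologique de l'examen de l'allure asymptotique des intégrales des équations différentielles ordinaires. *Ann. Soc. Polon. Math.* 20, 1947.

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[13] B. Fernandez, S. Méléard. A Hilbertian approach for fluctuations on the McKean–Vlasov model. *Stochastic Process. Appl.* 71, 1997.

# Appendix

- **A.** Supporting Results
- **B.** Proof of Theorem 3.1
- **C.** Proof of Theorem 3.2
- **D.** Limitations

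The constants $c,C>0$ may change from line to line. They never depend on $\alpha,\tau,N$ or the initial mean.

## A Supporting Results

### A.1 The equation with a prescribed consensus

For a path $u\in L^2(0,T;\mathbb R^d)$, let $\rho^u_t$ be the law of the solution of

$$dX_t=-\lambda(X_t-u_t)dt+\sigma|X_t-u_t|\,dW_t,\qquad X_0\sim\rho_0.\tag{1}$$

It solves $\partial_t\rho=F_{u_t}\rho$, where $F_uf=\lambda\operatorname{div}((x-u)f)+\frac{\sigma^2}2\Delta(|x-u|^2f)$. Put

$$\|f\|_j=\max_{|\ell|\le j}\ \sup_x\,(1+|x|)^{d+2+|\ell|}|\partial^\ell f(x)|.$$

The product rule gives

$$\|F_uf\|_j\le C(1+|u|^2)\|f\|_{j+2},\qquad\|(F_u-F_{u'})f\|_j\le C|u-u'|(1+|u|+|u'|)\|f\|_{j+2}.\tag{2}$$

Let $J_0=I_d$, and let $J_1,J_2,\dots$ list the matrices $e_ie_j^\top-e_je_i^\top$ with $i<j$. Then $\sum_lJ_ly(J_ly)^\top=|y|^2I_d$. Hence (1) has the same generator, and the same transition laws, as the linear equation

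$$dX_t=-\lambda(X_t-u_t)dt+\sigma\sum_lJ_l(X_t-u_t)\,dB^l_t,$$

driven by independent scalar Brownian motions. The flow of this equation from time $s$ to time $t$ is affine, $x\mapsto\Phi_{s,t}x+b_{s,t}$. Itô's formula for $\Phi^\top\Phi$ shows that

$$\Phi_{0,t}=\varrho_tO_t,\qquad O_t\text{ orthogonal},\qquad\log\varrho_t=\sigma B^0_t-\big(\lambda-\tfrac{d-2}2\sigma^2\big)t.\tag{3}$$

**Lemma A.1.** Let $\rho_t,\rho'_t$ correspond to paths $u,u'$ and to Gaussian initial laws with means $\mu,\mu'$ as in Assumption 2.1. Suppose that $\int_0^T(|u|^2+|u'|^2)\le A$. For each $j$ and all $t\le T$,

$$\|\rho_t\|_j\le C,\qquad\|\rho_t-\rho_0\|_j\le C\int_0^t(1+|u|^2),$$

$$\|\rho_t-\rho_t'\|_j\le C|\mu-\mu'|+C\int_0^t|u-u'|(1+|u|+|u'|).$$

Here $C$ depends only on $j,d,\lambda,\sigma,\sigma_0,T,A$. On every fixed ball, $\rho_t$ also has a positive lower bound that is uniform in $t,u,\mu$.

*Proof.* All moments of $\Phi_{s,t}^{\pm1}$ are bounded by (3). The moments of $b_{s,t}$ are bounded in terms of $A$ by the Burkholder–Davis–Gundy and Gronwall inequalities. The forward propagator is

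$$P_{s,t}f(x)=\mathbb E\big[f(y)\,|\det\Phi_{s,t}|^{-1}\big],\qquad y=\Phi_{s,t}^{-1}(x-b_{s,t}).$$

We have $1+|x|\le(1+|\Phi_{s,t}|+|b_{s,t}|)(1+|y|)$. Differentiating under the expectation therefore gives $\|P_{s,t}f\|_j\le C\|f\|_j$, which proves the first estimate. The second follows by integrating $\partial_t\rho=F_u\rho$ and using (2). The third follows from (2) and Duhamel's formula

$$\rho_t-\rho'_t=P_{0,t}(\rho_0-\rho_0')+\int_0^tP_{s,t}(F_{u_s}-F_{u'_s})\rho'_s\,ds.$$

Finally, with probability at least $1/2$, both $\Phi_{0,t}^{\pm1}$ and $b_{0,t}$ are bounded by a fixed constant. The formula for $P_{0,t}\rho_0$ then gives the lower bound. ∎

### A.2 Stability of the consensus point

Let $\mathcal D(A)$ be the convex set of continuous probability densities with $\|\rho\|_0\le A$ and $\rho\ge1/A$ on $B_{R+1}$. Write

$$B=\langle w\eta,\rho\rangle,\qquad\bar w=e^{-\alpha(G-G_{\min})}\le1,\qquad K=\beta^{-1}e^{\alpha(G_{\max}-G_{\min})}.$$

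Outside $B_R$, the function $w\eta$ equals its minimum. Therefore, for every probability measure $\rho$,

$$w\eta/B\le1\ \text{ outside }B_R,\qquad|m(\rho)|\le B^{-1}\langle|x|w\eta,\rho\rangle\le R+\langle|x|,\rho\rangle.\tag{4}$$

For $\tau>0$, put $\dot\eta=\partial_q\eta=\eta(1-\eta)/\tau$. Along a $C^1$ curve of densities with derivative $h$, the implicit function theorem gives $Dq[h]=-\langle\eta,h\rangle/\langle\dot\eta,\rho\rangle$. Hence

$$Dm(\rho)[h]=\frac{\langle(x-m)w\eta,h\rangle}{B}-\Gamma(\rho)\langle\eta,h\rangle,\qquad\Gamma(\rho):=\frac{\langle(x-m)w\dot\eta,\rho\rangle}{B\,\langle\dot\eta,\rho\rangle}.\tag{5}$$

By the coarea formula, (5) also holds for $\tau=0$ when $q$ is a regular value of $L$. In that case $\dot\eta$ is surface measure on $\{L=q\}$ divided by $|\nabla L|$.

For $\rho\in\mathcal D(A)$, we have $|h|\le A\|h\|_0\,\rho$ on $B_R$. Using (4) outside $B_R$, we obtain

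$$B^{-1}|\langle(x-m)w\eta,h\rangle|\le C\|h\|_0.\tag{6}$$

**Lemma A.2.** Let $\rho\in\mathcal D(A)$ and $\tau\in[0,1]$.

(a) For every probability measure $\nu$ with finite first moment,
$$|m(\nu)-m(\rho)|\le CK\Big(\big|\langle(x-m(\rho))\bar w\eta_\nu,\nu-\rho\rangle\big|+\big|\langle\eta_\nu,\nu-\rho\rangle\big|\Big).$$

(b) For $\rho'\in\mathcal D(A)$,
$$|m(\rho')-m(\rho)|\le C\min\{1/\tau,K\}\,\|\rho'-\rho\|_0 .$$

*Proof.* (a) Put $D=\eta_\nu-\eta_\rho$. Then

$$\langle\bar w\eta_\nu,\nu\rangle\,(m(\nu)-m(\rho))=\langle(x-m(\rho))\bar w\eta_\nu,\nu-\rho\rangle+\langle(x-m(\rho))\bar wD,\rho\rangle,$$

and $\langle\bar w\eta_\nu,\nu\rangle\ge1/K$. The function $D$ has a single sign, so $\langle|D|,\rho\rangle=|\langle\eta_\nu,\nu-\rho\rangle|$. It is constant outside $B_R$, and this region has $\rho$-mass at least $c$. Thus $\langle(1+|x|)|D|,\rho\rangle\le C\langle|D|,\rho\rangle$, which proves (a).

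(b) The bound with $K$ follows from (a). For the other bound, let $\tau>0$, and let $\eta_\infty$ be the value of $\eta$ outside $B_R$. We have $|\nabla\eta|=|\nabla L|\dot\eta$. If $h$ has zero mass, the Poincaré inequality for functions supported in $B_R$ gives

$$|\langle\eta,h\rangle|=|\langle\eta-\eta_\infty,h\rangle|\le C\|h\|_0\int_{B_R}|\nabla\eta|\le C\|h\|_0\langle\dot\eta,\rho\rangle.$$

Since $\dot\eta\le\eta/\tau$, (4) yields $|\Gamma\langle\eta,h\rangle|\le C\|h\|_0/\tau$. Now use (6) and integrate (5) along the segment from $\rho$ to $\rho'$. ∎

**Proposition A.3.** Under Assumption 2.1, the mean-field equation has a unique solution with bounded consensus path on $[0,T]$. This path is continuous. Both the path and the densities, in $\|\cdot\|_0$, depend continuously on $\mu$, uniformly in time. There is $A_T$, independent of $\alpha,\tau,\mu$, such that $\rho_t\in\mathcal D(A_T)$ for $t\le T$.

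*Proof.* By (4) and Itô's formula, $\frac d{dt}\mathbb E|\bar X_t|^2\le C(1+\mathbb E|\bar X_t|^2)$. Hence $|m(\rho_t)|\le A_0$ with $A_0$ independent of $\alpha,\tau,\mu$. The same bound holds if $m$ is replaced by $\Pi m$, where $\Pi$ is the projection onto the closed ball of radius $A_0+1$. It therefore suffices to solve $u_t=\Pi m(\rho^u_t)$.

On paths bounded by $A_0+1$, Lemmas A.1 and A.2(b) show that the right-hand side is continuous in $t$. They also show that it changes by at most $CK(|\mu-\mu'|+\int_0^t|u-u'|)$ when the data change. Picard iteration and Gronwall's inequality give existence, uniqueness and continuous dependence. The last assertion follows from Lemma A.1. ∎

## B Proof of Theorem 3.1

Let $g$ be the density of $\mathcal N(0,\sigma_0^2I_d)$, let $g_s=g(\cdot-se_1)$, and put $H=1-\mathbf 1_{\mathcal C}$. By uniqueness and the symmetry $x'\mapsto-x'$, the mean-field consensus started from $g_s$ is a multiple of $e_1$. In this appendix a scalar path $u$ stands for $ue_1$, and $M(\rho)=m(\rho)\cdot e_1$.

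### B.1 Mass of the cone under a prescribed consensus

Nothing in this subsection depends on $L$ or $G$. Put $\lambda_0=\lambda-d\sigma^2/2>0$. For synchronously coupled solutions of (1), Itô's formula and Young's inequality give

$$\frac d{dt}\mathbb E|X_t-X'_t|^2\le-\lambda_0\,\mathbb E|X_t-X_t'|^2+C|u_t-u'_t|^2.\tag{7}$$

Let $\pi_t^\pm$ be the law of (1) with $u\equiv\pm2$ and initial law $g$.

**Lemma B.1.** Let $\sigma_0$ be sufficiently large. For every $t_1>0$ there are $\gamma>0$ and a compact set $Q_0\subset\mathcal C$ such that, for all $t\ge t_1$,

$$W_2(\rho,\pi_t^-)\le\gamma\ \Rightarrow\ \rho(Q_0)\ge\beta+\gamma,\qquad W_2(\rho,\pi_t^+)\le\gamma\ \Rightarrow\ \rho(\mathcal C)\le\beta-\gamma.$$

Moreover, $g_s(\mathcal C)<\beta<g_{-s}(\mathcal C)$ for $s>0$.

*Proof.* Let $Z$ be standard normal and put $f(y)=\mathbb P(Z+y\in\mathcal C)$. This function is $1$-Lipschitz and has bounded second derivatives. Also $\nabla f(0)=\mathbb E[Z\mathbf 1_{\mathcal C}(Z)]=-c'e_1$ with $c'>0$. Since $\mathcal C-ze_1\subset\mathcal C$ for $z\ge0$, the function $z\mapsto f(-ze_1)$ is nondecreasing. Thus, for some $c''>0$,

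$$f(-ze_1)\ge\beta+c''\min\{z,1\}\qquad(z\ge0).\tag{8}$$

In particular, $g_{-s}(\mathcal C)>\beta$.

Put $b=2/\sigma_0$. Conditioning on the flow in (3), and using that $\mathcal C$ is a cone, gives

$$\pi_t^-(\mathcal C)=\mathbb Ef\big(b(O_te_1-\varrho_t^{-1}e_1)\big).$$

The drift of $\log\varrho_t$ is negative. Choose $t_*$, independently of $b$, such that $\mathbb P(\varrho_t^{-1}\ge4/c'')\ge1/2$ for $t\ge t_*$. For these times and $b\le c''/4$, the Lipschitz bound and (8) give $\pi^-_t(\mathcal C)\ge\beta+2b-b>\beta$. For $0<t\le t_*$, Taylor's formula gives

$$\pi_t^-(\mathcal C)-\beta\ge c'b\,(\mathbb E\varrho_t^{-1}-1)-Cb^2\,\mathbb E|O_te_1-\varrho_t^{-1}e_1|^2\ge cbt-Cb^2t.$$

This is positive when $b$ is small.

By (7), $\pi_t^-\to\pi_\infty^-:=\delta_{\theta^\star}$. Thus $\{\pi_t^-:t\in[t_1,\infty]\}$ is $W_2$-compact, and each member gives $\mathcal C$ mass greater than $\beta$. The indicator $\mathbf 1_{\mathcal C}$ is an increasing limit of nonnegative Lipschitz functions with compact support in $\mathcal C$. By compactness, one of these has integral at least $\beta+c$ against every member. This proves the first implication.

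The exterior of $\mathcal C$ is the reflection of a cone of the same form and has Gaussian measure $1-\beta$. The same argument gives the remaining statements. ∎

We fix such a $\sigma_0\ge1$ from now on.

**Lemma B.2.** There are $t_1\in(0,1/2]$ and $c_0,C_0>0$ with the following properties. Let $\rho_t,\rho_t'$ be the laws of (1) for continuous scalar paths $|u|,|u'|\le3$ and initial laws $g_s,g_{s'}$, where $|s|,|s'|\le t_1$. Let $t\le t_1$.

(a) If $|u_t|\ge1/2$, then $\operatorname{sign}(u_t)\langle H,\partial_t\rho_t\rangle\ge c_0$ and $\|\partial_t\rho_t\|_0\le C_0$.

(b) Suppose that $s'\ge s$ and $u'\ge u$ on $[0,t]$. Put $E(t)=s'-s+\int_0^t(u'-u)$. Then
$$\langle H,\rho'_t-\rho_t\rangle\ge c_0E(t),\qquad\|\rho'_t-\rho_t\|_0\le C_0E(t).$$

*Proof.* Put $\chi=\sigma_0^{-2}\langle H,x_1g\rangle=-\langle H,\partial_1g\rangle>0$. We have

$$F_ug=F_0g-u\big(\lambda\partial_1g+\sigma^2\Delta(x_1g)\big)+\tfrac{\sigma^2}2u^2\Delta g.$$

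The functions $F_0g$ and $\Delta g$ are radial and have zero mass, so they integrate to zero on every cone. Furthermore,

$$\Delta(x_1g)=\sigma_0^{-2}(|x|^2/\sigma_0^2-d-2)x_1g,$$

and polar coordinates give $\langle H,|x|^2x_1g\rangle=(d+1)\sigma_0^2\langle H,x_1g\rangle$. Therefore

$$\langle H,F_ug\rangle=(\lambda+\sigma^2)\chi\,u.\tag{9}$$

Lemma A.1 gives $\|\rho_t-g\|_2\le Ct_1$. Part (a) follows from (2) and (9) when $t_1$ is small.

For (b), put $h=\rho'-\rho$. Lemma A.1 gives $\|h_t\|_2\le CE(t)$, and

$$\partial_th=(F_{u'}-F_u)\rho+F_{u'}h.$$

By (2) and (9), the first term pairs with $H$ to give $(u'-u)\big((\lambda+\sigma^2)\chi+O(t_1)\big)$. The second contributes $O(t_1E(t))$ after integration in time. Finally, $\langle H,h_0\rangle=(\chi+O(t_1))(s'-s)$. Decreasing $t_1$ proves (b). ∎

### B.2 The consensus point as a switch

Let $L,G$ be as in Section 4, for any fixed $Q$. Put $\Lambda_0=\min\{1/\tau,e^{2a\alpha/d}\}$.

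**Lemma B.3.** Fix $A$ and $\gamma_1,\zeta\in(0,1)$. As $\alpha\to\infty$, the following statements hold uniformly over $\rho\in\mathcal D(A)$ and $0\le\tau\le1/\alpha$.

(a) $|M(\rho)|\le2+o(1)$.

(b) If $\rho(\mathcal C)\le\beta-\gamma_1$, then $M(\rho)=2+o(1)$. If $\rho(L\le-2\gamma_1)\ge\beta+\gamma_1$ and $\alpha\tau\le\gamma_1$, then $M(\rho)=-2+o(1)$.

(c) If $|M(\rho)|\le2-\zeta/2$ and $\alpha$ is large, then $|q|\le\alpha\tau+o(1)$, formula (5) applies, and $\Gamma(\rho)\cdot e_1\ge c\Lambda_0$.

*Proof.* Put $B_\pm=\int_{I_\pm}w\eta\rho$. For a small constant $c$ we have $\rho(L\le L_{\min}+2c)\le\beta/2$. Thus $q\ge L_{\min}+c$ for large $\alpha$, and $\eta\ge1/2$ on a fixed ball around $\theta^\star$. Since $\rho\asymp1$ on $I_\pm$,

$$B_-\asymp\alpha^{-d/2},\qquad B_+\asymp e^{a\alpha}P,\qquad P:=\int_{|y|<r}e^{-(1+a)\alpha|y|^2}\eta(\theta^\dagger+y)\,dy.$$

In each well, the mean distance to the center under the normalized weight $w\eta\rho$ is $O(\alpha^{-1/2})$. For $I_-$ this follows from the Gaussian integral. For $I_+$, when $B_+>0$, it follows because multiplying a Gaussian by a nonincreasing function of $|y|$ cannot increase the mean of $|y|$. The region outside the wells contributes $O(e^{-a\alpha})$ to the numerator and denominator of $M$. Hence

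$$M=2\,\frac{B_+-B_-}{B_++B_-}+O(\alpha^{-1/2}),\tag{10}$$

which proves (a).

For (b), suppose first that $\rho(\mathcal C)\le\beta-\gamma_1$. By (P1), the set $\{L=0\}$ is Lebesgue-null, so $\rho(L\le2c)\le\beta-\gamma_1/2$ for some $c>0$. Then $q\ge c$ for large $\alpha$, and $B_+/B_-\ge ce^{a\alpha}$. In the second case, $q\le-\gamma_1$ for large $\alpha$. On $I_+$ we then have $\eta\le e^{-\gamma_1/\tau}\le e^{-\alpha}$, so $B_+/B_-\le Ce^{-(1-a)\alpha}$. Both claims follow from (10).

For (c), equation (10) forces $B_+\asymp B_-\asymp B$. Equivalently,

$$\alpha^{d/2}P\asymp e^{-a\alpha}.\tag{11}$$

Write $\dot B_+=\int_{I_+}w\dot\eta\rho$ and distinguish two cases.

*Case 1: $q\le0$.* Since $P>0$, we have $\tau>0$. The inequality $\alpha^{d/2}P\le Ce^{q/\tau}$ and (11) give $q\ge-\tau(a\alpha+C)\ge-\alpha\tau$. On $I_+$ we have $\eta\le1/2$, so $\dot B_+\ge B_+/(2\tau)$. Also $\dot\eta\asymp\tau^{-1}e^{(q-|y|^2)/\tau}$ there. Hence the mean of $|y|^2$ under the normalized weight $w\dot\eta\rho$ on $I_+$ is $O(\tau)$.

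*Case 2: $q>0$.* Put $z=q+\tau$. Since $\eta\ge\psi(-1)$ on the part of $I_+$ where $|y|^2<z$, we have $\alpha^{d/2}P\ge c\min\{\alpha z,1\}^{d/2}$. By (11),

$$\alpha z\le Ce^{-2a\alpha/d}.$$

In particular, $q$ is a regular value of $L$ for large $\alpha$, so (5) applies also when $\tau=0$. In the variable $t=|y|^2$, Lebesgue measure becomes a multiple of $t^{d/2-1}dt$. The exponential tails of $\psi$ give

$$P\le Cz^{d/2},\qquad\int_{I_+}|y|^2\dot\eta\le Cz^{d/2},\qquad\int_{I_+}e^{-(1+a)\alpha|y|^2}\dot\eta\ge cz^{d/2-1}.$$

For the last bound, restrict to $q+\tau/2\le t\le q+\tau$, or evaluate at $t=q$ if $\tau=0$. Thus $\dot B_+\ge cB_+/z$, and the corresponding mean of $|y|^2$ is $O(z)$.

In both cases $|q|\le\alpha\tau+o(1)$ and $\dot B_+\ge c\Lambda_0B$. Since $2-M\ge\zeta/2$,

$$\int_{I_+}(x_1-M)w\dot\eta\rho\ge(\zeta/2-o(1))\dot B_+\ge c\Lambda_0B.$$

It remains to bound the other regions and the denominator of $\Gamma$. For this we restrict (c) to $\alpha\tau\le c_L$, where $c_L>0$ is a small constant depending only on $L$. The lower bound on $\Gamma$ is asserted, and used, only under this additional restriction.

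By (P1), (P3) and $d\ge2$, the image of $(1+|x|)\rho$ under $L$ has a bounded density near $0$. For $c_L$ small, this neighborhood contains $[-4c_L,4c_L]$, while $|q|\le2c_L$. Where $|L|\ge4c_L$, which we may assume includes $I_-$, we have $\dot\eta\le C$. Therefore $\langle(1+|x|)\dot\eta,\rho\rangle\le C$. The contributions of $I_-$ and of the region outside the wells to the numerator of $\Gamma$ are $O(B)$ and $O(e^{-a\alpha})$, respectively. Since $\Lambda_0\to\infty$, we obtain $\Gamma\cdot e_1\ge c\Lambda_0$. ∎

### B.3 Choice of the constants

Take $t_1,c_0,C_0$ from Lemma B.2, and then $\gamma,Q_0$ from Lemma B.1. By (7), we can choose $\zeta\in(0,t_1/2)$ with the following property, for either sign and every $t\ge\zeta$:

$$|s|\le2\zeta,\quad|u|\le3,\quad|u\mp2|\le\zeta\text{ on }[\zeta,t]\quad\Longrightarrow\quad W_2(\rho_t^u,\pi_t^\pm)\le\gamma,\tag{12}$$

where $\rho_0^u=g_s$. Indeed, the squared distance is at most $C\zeta$, uniformly in $t$.

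Put $\delta=c_0/(2C_0)$. Choose a compact set $Q$ with $Q_0\subset Q\subset\mathcal C$ so large that

$$g_{-\zeta}(Q)>\beta,\qquad\int_{\mathcal C\setminus Q}(1+|x|)^{-d-2}dx\le\delta/4.$$

This fixes $L$ and $G$. Next choose $\gamma_1\in(0,\gamma]$ such that

$$L\le-2\gamma_1\text{ on }Q,\qquad g_{-\zeta}(Q)\ge\beta+\gamma_1,\qquad g_\zeta(\mathcal C)\le\beta-\gamma_1.$$

As $|q|+\tau\to0$, the weight $\eta$ converges almost everywhere to $\mathbf 1_{\{L<0\}}$. Hence there is $c_2\le\min\{\gamma_1,c_L\}$ such that, for $\alpha\tau\le c_2$ and large $\alpha$, the situation of Lemma B.3(c) gives

$$\int|\eta-\mathbf 1_{\mathcal C}|\,(1+|x|)^{-d-2}dx\le\delta/2.$$

We assume $\alpha\tau\le c_2$ from now on. For $h$ of zero mass, we have $-\langle\mathbf 1_{\mathcal C},h\rangle=\langle H,h\rangle$. Equations (5) and (6) and the bound $\Gamma\cdot e_1\ge c\Lambda_0\to\infty$ then give

$$DM(\rho)[h]\ge(\Gamma\cdot e_1)\big(\langle H,h\rangle-\delta\|h\|_0\big).$$

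Let $A_1$ be the constant of Proposition A.3 for the horizon $1$. We conclude that there is $c_1>0$ such that, whenever $\rho\in\mathcal D(A_1)$ and $|M(\rho)|\le2-\zeta/2$,

$$\langle H,h\rangle\ge c_0E,\quad\|h\|_0\le C_0E\quad\Longrightarrow\quad DM(\rho)[h]\ge c_1\Lambda_0E.\tag{13}$$

None of these constants depends on $\varepsilon$.

### B.4 Completion of the proof

Fix $T\ge1$, to be chosen in Step 3, and take $\alpha$ large depending on $T$. Let $\rho^s_t$ be the mean-field solution started from $g_s$, where $|s|\le2\zeta$. Put $u^s_t=M(\rho_t^s)$. Proposition A.3 and Lemma B.3(a) give $|u_t^s|\le2+\zeta$ on $[0,T]$.

*Step 1: a trajectory that stays in the switching window.* Suppose that $t\le t_1$ and $1/2\le|u^s_t|\le2-\zeta/2$. By Lemma B.2(a) and (13), $\frac d{dt}u_t^s$ is nonzero and has the sign of $u_t^s$. Consequently, once $u^s$ or $-u^s$ reaches a level in $[1/2,2-\zeta]$, it stays at or above that level until $t_1$.

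The two sets

$$S_\pm=\{s\in[-\zeta,\zeta]:\ \pm u^s_t>1/2\text{ for some }t\le t_1\}$$

are therefore disjoint. They are relatively open by Proposition A.3, and $\pm\zeta\in S_\pm$ by Lemma B.3(b). Since an interval is connected, some $s_*\in[-\zeta,\zeta]$ belongs to neither. Thus $|u^{s_*}_t|\le1/2$ on $[0,t_1]$.

*Step 2: exponential separation.* Suppose that $|u^s|\le2-\zeta$ on $[0,\zeta]$, and let $s'>s$ be sufficiently close to $s$. By Proposition A.3 and Lemma A.2(b), $|M|\le2-\zeta/2$ on the segment from $\rho_t^s$ to $\rho_t^{s'}$ for every $t\le\zeta$.

As long as $u^{s'}\ge u^s$ on $[0,t]$, Lemma B.2(b) and (13), integrated along this segment, give

$$E'(t)=u_t^{s'}-u_t^s\ge c_1\Lambda_0E(t)>0,\qquad E(t)=s'-s+\int_0^t(u^{s'}-u^s).$$

At $t=0$ no condition on the paths is needed. The difference is therefore initially positive and cannot have a first zero. For $t\le\zeta$ we obtain

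$$E(t)\ge e^{c_1\Lambda_0t}(s'-s),\qquad u^{s'}_t-u^s_t\ge c_1\Lambda_0e^{c_1\Lambda_0t}(s'-s).\tag{14}$$

The same argument applies to nearby $s'<s$, with the roles exchanged.

Let $(s_-,s_+)$ be the component containing $s_*$ of the open set

$$\Big\{|s|<2\zeta:\ \max_{t\le\zeta}|u_t^s|<2-\zeta\Big\}.$$

By (14), on this interval $s\mapsto u_t^s$ is increasing for each $t\le\zeta$. At $t=\zeta$ it increases at rate at least $c_1\Lambda_0e^{c_1\zeta\Lambda_0}$. Hence

$$s_+-s_-\le\frac4{c_1\Lambda_0}e^{-c_1\zeta\Lambda_0}.\tag{15}$$

For large $\alpha$, both endpoints lie in $(-2\zeta,2\zeta)$, so the maximum equals $2-\zeta$ at each. Monotonicity gives $u^{s_+}\ge-1/2$ and $u^{s_-}\le1/2$ on $[0,\zeta]$. Thus $\pm u^{s_\pm}$ reaches $2-\zeta$ by time $\zeta$. Step 1 now yields

$$|u_t^{s_\pm}\mp2|\le\zeta\qquad(\zeta\le t\le t_1).\tag{16}$$

*Step 3: opposite outcomes.* Fix a sign, and let $[\zeta,\bar t]\subset[\zeta,T]$ be the maximal interval on which the inequality in (16) holds. For $t\in[t_1,\bar t]$, we apply (12), Lemma B.1 and Lemma B.3(b) in turn. They give $u_t^{s_\pm}=\pm2+o(1)$. By continuity, $\bar t=T$ for large $\alpha$.

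Apply (7) with the constant solution $X'\equiv\pm2e_1$. This gives

$$W_2^2(\rho_T^{s_\pm},\delta_{\pm2e_1})\le Ce^{-\lambda_0T}+o(1),$$

with $C$ independent of $T$. Choosing first $T$ and then $\alpha_0$ proves part 1.

*Step 4: indistinguishable swarms.* Since $\sigma_0\ge1$,

$$d_{\rm TV}(g_s^{\otimes N},g_{s'}^{\otimes N})\le\sqrt N\,|s-s'|.\tag{17}$$

The same bound holds for the corresponding laws of $\hat\theta$. The open balls of radius $2$ around $\theta^\star$ and $\theta^\dagger$ are disjoint. Part 2 follows from (15) and (17) for any $c\le\min\{c_2,\,2a/d,\,c_1\zeta/2\}$, since then $\Lambda\le\Lambda_0$.

*Step 5: the constant along a successful trajectory.* Let $\tau>0$. Choose $\epsilon_0\in(0,s_+-s_-)$ so small that (14) applies to the pair $s_--\epsilon_0<s_-$. The path started from $s_--\epsilon_0$ lies below $u^{s_-}$ on $[0,\zeta]$, so it also satisfies (16). Hence either member of the pair may serve as $s_-$ in parts 1 and 2.

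Put $\phi(s)=\langle x_1,\rho^s_\zeta\rangle$. The mean solves

$$\frac d{dt}\langle x_1,\rho^s_t\rangle=-\lambda\big(\langle x_1,\rho^s_t\rangle-u_t^s\big).$$

Therefore (14) gives

$$\phi(s_-)-\phi(s_--\epsilon_0)\ge c_3E(\zeta)\ge Y\epsilon_0,\qquad Y:=c_3e^{c_1\zeta\Lambda_0},\quad c_3:=e^{-\lambda}\min\{1,\lambda\}.$$

Take $N=\lfloor1/(4\epsilon_0^2)\rfloor$, and let $\hat\phi$ be the first coordinate of the particle mean at time $\zeta$. By (17), its two laws are within $1/2$ in total variation. For at least one member $s$ of the pair,

$$\mathbb P\big(|\hat\phi-\phi(s)|\ge Y\epsilon_0/2\big)\ge1/4.$$

Comparison with the independent mean-field copies gives $\mathbb E|\hat\phi-\phi(s)|^2\le(2C_*(g_s)+C)/N$. Hence

$$2C_*(g_s)+C\ge NY^2\epsilon_0^2/16\ge Y^2/128.$$

Renaming this $s$ as $s_-$ proves part 3. If an event of probability at most $1/8$ is discarded, the same argument works with $1/8$ in place of $1/4$. ∎

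## C Proof of Theorem 3.2

We compare the swarm with the smooth density driven by the swarm's own consensus path. The crude estimate of Lemma A.2(a) then enters only as a prefactor. Only the constant of Lemma A.2(b) is exponentiated.

### C.1 Sampling error under an adapted consensus

For signed measures of zero mass, define the Hilbert norm

$$\|\nu\|_*^2=\int|\hat\nu(\xi)|^2(1+|\xi|^2)^{-k}d\xi+|\langle x,\nu\rangle|^2.$$

It is translation invariant. Since $k>d/2+1$, we have $\|\delta_x-\delta_y\|_*\le C|x-y|$.

**Lemma C.1.** Let $u$ be progressively measurable, with $\mathbb E\int_0^T|u|^2\le A$. Let $X^1,\dots,X^N$ solve (1) with this common path, independent Brownian motions, and i.i.d. initial positions of law $\rho_0$. Evaluate $\rho_t^u$ separately for each realization of $u$. Then

$$\nu_t:=\frac1N\sum_i\delta_{X_t^i}-\rho_t^u\qquad\text{satisfies}\qquad\sup_{t\le T}\mathbb E\|\nu_t\|_*^2\le C/N.$$

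*Proof.* Let $P_h$ be the forward propagator over time $h$ for a constant consensus. We first show that

$$\|P_h\nu\|_*^2\le e^{Ch}\|\nu\|_*^2,\tag{18}$$

whatever the value of that consensus. By translation invariance we may take it to be $0$. Jensen's inequality, (3) and a change of variables give

$$\|P_h\nu\|_*^2\le\int|\hat\nu(\xi)|^2\,\mathbb E\big[\varrho_h^{-d}(1+|\xi|^2/\varrho_h^2)^{-k}\big]d\xi+\mathbb E[\varrho_h^2]\,|\langle x,\nu\rangle|^2.$$

The function $f(y)=e^{-dy}(1+|\xi|^2e^{-2y})^{-k}$ satisfies $|f'|+|f''|\le Cf$, uniformly in $\xi$. Itô's formula gives $\mathbb Ef(\log\varrho_h)\le e^{Ch}f(0)$, and (18) follows.

Suppose now that $u$ is a simple adapted process, constant on intervals $[t_j,t_{j+1})$. We may include any given time in the partition. Conditionally on the past at $t_j$, the particles move independently during the next interval. Thus $\nu_{t_{j+1}}-P_{t_{j+1}-t_j}\nu_{t_j}$ is an average of $N$ conditionally independent centered terms. Consequently,

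$$\mathbb E\|\nu_{t_{j+1}}\|_*^2\le e^{C(t_{j+1}-t_j)}\,\mathbb E\|\nu_{t_j}\|_*^2+\frac C{N^2}\sum_i\mathbb E|X^i_{t_{j+1}}-X^i_{t_j}|^2.$$

For each $i$, the expected squared increments sum to at most $C\int_0^T\mathbb E|X^i-u|^2\le C$. Since $\mathbb E\|\nu_0\|_*^2\le C/N$, iteration proves the claim for simple processes.

A general $u$ is a limit of simple adapted processes in $L^2(dt\otimes d\mathbb P)$. By synchronous coupling, $X_t^i$ and $\rho_t^u$ then converge in mean square, the latter in $W_2$. The norm $\|\cdot\|_*$ of a difference of probability measures is at most $CW_2$, so the bound passes to the limit. ∎

### C.2 Closing the estimate

Put

$$\bar\Lambda=\min\{1/\tau,K\}\ge1,\qquad D_t=|m(\rho_t^N)-m(\rho_t)|,\qquad y(t)=\int_0^t(D+D^2).$$

Let $S$ be the first time at which $y=1/\bar\Lambda$, or $T$ if this time is not reached. Define $u_t=m(\rho^N_t)$ for $t<S$, and $u_t=m(\rho_t)$ afterwards. Then $\int_0^T|u|^2\le C$ for every realization. By Lemma A.1, both $\rho_t^u$ and $\rho_t$ lie in a fixed $\mathcal D(A)$. Before $S$, the particles of Lemma C.1 coincide with the interacting particles.

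*Step 1: the sampling term.* For $t<S$, put $Z_t=|m(\rho_t^N)-m(\rho_t^u)|$, and let $\Xi=\int_0^SZ_t^2dt$. Each test function in Lemma A.2(a) is the sum of an affine function with bounded coefficients and a function supported in $B_R$.

If $L,G\in C^k$, the compactly supported part has $H^k$ norm at most $C(\alpha+1/\tau)^k$, uniformly in the quantile. Hence

$$Z_t\le CK(\alpha+1/\tau)^k\|\nu_t\|_*.$$

In general, that part has Lipschitz constant at most $C(\alpha+1/\tau)$. Mollifying it on a scale $h\le1$ bounds its pairing with $\nu_t$ by $C(\alpha+1/\tau)(h+h^{1-k}\|\nu_t\|_*)$. Optimizing over $h$ gives

$$Z_t\le CK(\alpha+1/\tau)\big(\|\nu_t\|_*^{1/k}+\|\nu_t\|_*\big).$$

Write $r_N=N^{-1}$ in the first case and $r_N=N^{-1/k}$ in the second. Lemma C.1 yields

$$\mathbb E\,\Xi\le\tau^{-C}e^{C\alpha}r_N.\tag{19}$$

*Step 2: the feedback term.* For $t<S$, Lemmas A.1 and A.2(b) give

$$D_t\le Z_t+C\bar\Lambda\|\rho_t^u-\rho_t\|_0\le Z_t+C\bar\Lambda y(t).$$

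Since $\bar\Lambda y\le1$ before $S$, it follows that $y'\le C\bar\Lambda y+Z+2Z^2$. Gronwall's inequality gives $y(S)\le e^{C\bar\Lambda}(\sqrt{T\Xi}+2\Xi)$. Together with $y(S)\le1$, this implies $y(S)^2\le e^{C\bar\Lambda}\Xi$. Therefore

$$\mathbb P(S<T)+\mathbb E\int_0^SD_t^2dt\le C\bar\Lambda^2\,\mathbb E[y(S)^2]+2\,\mathbb E\,\Xi\le e^{C\bar\Lambda}\,\mathbb E\,\Xi.\tag{20}$$

*Step 3: removal of the stopping time.* Let $U_t^2=N^{-1}\sum_i|X^i_t-\bar X_t^i|^2$. Itô's formula gives

$$\mathbb EU_t^2\le C\int_0^t\big(\mathbb EU_s^2+\mathbb ED_s^2\big)ds.$$

By (4), $D_s\le C+U_s+|V_s|$, where $V_s=N^{-1}\sum_i(|\bar X_s^i|-\mathbb E|\bar X_s^i|)$ satisfies $\mathbb EV_s^2\le C/N$. Thus, for $s<T$,

$$\mathbb E\big[D_s^2\mathbf 1_{\{s\ge S\}}\big]\le C\big(\mathbb P(S<T)+\mathbb EU_s^2+N^{-1}\big).$$

Combining this with (19), (20) and Gronwall's inequality gives

$$\sup_{t\le T}\mathbb EU_t^2\le\tau^{-C}e^{C\alpha+C\bar\Lambda}r_N.$$

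By exchangeability, the left-hand side equals $\mathcal E_N$. Absorbing the factor $1/\beta$ in $K$ into $C$ proves the theorem. ∎

## D Limitations

The lower bound is a worst-case statement over the initial mean and does not describe a typical initialization. Part 2 of Theorem 3.1 does not identify which of the two predictions fails.

The level $\beta$ is arbitrary, but it is fixed before the problem is constructed. The convergence proof in [1] would choose its own, smaller level for our problem. Our result limits the comparison with the mean-field dynamics. It does not rule out cheaper optimization guarantees that avoid this comparison or exploit that choice of $\beta$.

The upper bound requires Assumption 2.1, attains the rate $1/N$ only for $C^k$ objectives, and does not address time discretization.
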